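\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\BC{\mathcal{B}}
\def\E{\mathbf{E}}
\def\R{\mathbf{R}}
\def\1{\mathbf{1}}
\def\ep{\epsilon}
\def\ga{\gamma}
\def\ka{\varkappa}
\def\la{\lambda}
\def\om{\omega}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Hedging games with finitely many jumps: extreme risk-neutral laws from one matrix inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov showed that, for finitely many price jumps not contained in an open half-space, the minimax cost of hedging a payoff over one period is its largest expectation under an extreme risk-neutral law. We give a short proof from linear algebra alone. If a capital is too small, portfolios that fail in just one state of a minimal unhedgeable set have a loss matrix with a non-negative inverse. The normalized column sums of this inverse form the required extreme law. No duality, separation or Carath\'eodory theorem is used, nor general position. We then recover Kolokoltsov's formula for rainbow options with convex payoffs and, for jumps in general position, his extension to payoffs that depend on the portfolio with a small Lipschitz constant.
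\end{abstract}

\section{Introduction}

The approach to option pricing in Kolokoltsov \cite{Ko} rests on one minimax formula. Let $\xi_1,\dots,\xi_k$ be vectors in $\R^d$, and consider the conditions

(i) every subfamily of at most $d$ vectors is linearly independent;

(ii) there is no $\om\in\R^d$ with $(\om,\xi_i)>0$ for all $i$.

\noindent A probability law $p$ on the family is {\it risk-neutral} if $\sum_i p_i\xi_i=0$. The main theorem of \cite{Ko} (Theorem 3.2, restated and extended as Theorems 4.1 and 4.2) says that under (ii), for arbitrary numbers $f(\xi_i)$,
\begin{equation}
\label{main}
\min_{\ga\in\R^d}\max_i\,[f(\xi_i)-(\xi_i,\ga)]=\max_p \sum_i p_if(\xi_i),
\end{equation}
where $p$ runs over the extreme risk-neutral laws. If (i) also holds, these are the unique risk-neutral laws on those subfamilies of $d+1$ vectors whose convex hull has the origin in its interior. Our purpose is to give a simpler proof of this theorem.

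The plan is the following. Section \ref{secgame} recalls how the left side of \eqref{main} arises. Section \ref{secminmax} evaluates it and contains the new argument. Section \ref{secextreme} identifies the laws found there with those of \cite{Ko}, which completes the proof. Sections \ref{secnonl} and \ref{secoptions} are applications, giving Theorems 5.2 and 6.1 of \cite{Ko}. We do not discuss the other topics of that paper, such as continuous time limits.

Let us compare the argument with earlier ones. The proof in \cite{Ko} solves the case $k=d+1$ by determinants, finds a minimizer by coercivity, perturbs it, and applies the Carath\'eodory theorem to the active vectors. The case where (i) fails is stated as an extension without a separate proof. The shortest derivation known to us is that of Matsuda and Takemura \cite[Proposition 2.1]{MT}, following Nakajima et al \cite{NKTT} for $d=1$. They write the problem as a linear program and quote two results: strong duality, and the existence of an optimal dual solution with at most $d+1$ non-zero entries. Together these contain the theorem.

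To make that route self-contained one proves a form of Farkas' lemma, deduces duality, and then passes from an optimal law to an extreme one. The known short arguments for the first steps use least squares or nearest points (Dax \cite{Dax}, Kager \cite{Ka}), induction on the inequalities (Bartl \cite{Ba}), or successive elimination of variables (see Voorneveld \cite{Vo}). Here the first law we construct is already extreme, so no reduction of its support follows. The construction involves no limit and no iteration. The same step also shows that risk-neutral laws exist and that the minimum is attained, even when the origin is on the boundary of the convex hull of the $\xi_i$ and coercivity fails.

The closest earlier argument is the proof of Farkas' lemma by Conforti, Di Summa and Zambelli \cite{CDZ}, presented in von Stengel \cite[Section 10]{vS}. We share its first move, the choice of a minimal infeasible subsystem. That proof goes on to turn the inequalities into equations by an induction over mixed systems, takes multipliers from the inconsistent equations, and checks their signs. We replace these steps by the inversion of one matrix.

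The conclusion of our Proposition \ref{prophyper} is the classical description of minimal infeasible systems, going back to Carver \cite{Ca}, Motzkin \cite{Mo} and Fan \cite{Fan}. Its link with extreme points is in Gleeson and Ryan \cite{GR}. Choosing one point for each omitted constraint and splitting coefficients by sign is the device of Radon's proof of Helly's theorem \cite{Ra}. Property \eqref{monotone} below is familiar from the theory of $M$-matrices \cite[Chapter 6]{BP}. Our contribution is only the combination of these ideas into a direct proof, which we have not seen elsewhere.

{\bf Notations.} Inequalities between vectors are understood coordinate by coordinate. We write $\la=\la^+-\la^-$ for the decomposition of a vector into its positive and negative parts, $y\circ z$ for the coordinate-wise product, and $\1$ for the vector of ones. An open half-space means a set $\{\xi:(\om,\xi)>0\}$. A set of indices is said to satisfy (ii) if the corresponding subfamily does.

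\section{Hedging as a game}
\label{secgame}

Consider a bond that grows by the factor $\rho$ in each period, and $J$ stocks with a vector $z$ of positive prices. An investor with capital $X$ chooses a portfolio $\ga\in\R^J$. The market then moves the prices to $\zeta\circ z$, choosing $\zeta$ in the box
\[
Q=[d_1,u_1]\times\dots\times[d_J,u_J],\qquad 0<d_j<\rho<u_j.
\]
The capital becomes $\rho X+(\ga,\zeta\circ z-\rho z)$. Put
\begin{equation}
\label{bellman}
(\BC f)(z)=\min_{\ga}\max_{\zeta\in Q}\,[f(\zeta\circ z)-(\ga,\zeta\circ z-\rho z)].
\end{equation}
Provided the extrema are attained, the investor can be sure of paying $f$ at the end of the period exactly when $\rho X\ge(\BC f)(z)$. For convex $f$ only the vertices of $Q$ matter, so \eqref{bellman} has the form of the left side of \eqref{main}.

\section{Evaluation of the minimax}
\label{secminmax}

We begin with a fact about affine subspaces. It will be applied to the set of all loss vectors available to the investor.

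\begin{prop}
\label{prophyper}
Let $A$ be an affine subspace of $\R^m$, $m\ge1$, containing no point $x\le0$. Suppose that for each $j$ it contains a point $x^j$ with $x^j_i\le0$ for all $i\ne j$. Then $A=\{x:(q,x)=1\}$ for a vector $q$ with strictly positive coordinates.
\end{prop}

\begin{proof}
Let $M$ be the square matrix with columns $x^1,\dots,x^m$. We claim that
\begin{equation}
\label{monotone}
M\la\ge0\quad\Longrightarrow\quad\la\ge0.
\end{equation}
For each $i$, one of $\la_i^-,\la_i^+$ is zero. Since the off-diagonal entries of $M$ are non-positive, one of $(M\la^-)_i,(M\la^+)_i$ is then non-positive. But $M\la^-\le M\la^+$, so $M\la^-\le0$. If $\la^-\neq0$, then $M\la^-/\sum_j\la_j^-$ is a non-positive convex combination of the points $x^j\in A$, which is excluded. This proves \eqref{monotone}.

By \eqref{monotone}, $M\la=0$ implies $\pm\la\ge0$, so $M$ is invertible. Again by \eqref{monotone}, the columns of $M^{-1}$ are non-negative. They are non-zero, so their sums $q_1,\dots,q_m$ are positive. As $(q,x)$ is the sum of the coordinates of $M^{-1}x$, the hyperplane $(q,x)=1$ consists of the affine combinations of the $x^j$. Thus $A$ contains this hyperplane, and equals it because $A\ne\R^m$.
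\end{proof}

Call a non-empty set $I\subset\{1,\dots,k\}$ {\it basic} if the solutions $b\in\R^I$ of $\sum_{i\in I}b_i\xi_i=0$ are exactly the multiples of one strictly positive vector. Normalizing this vector gives the only risk-neutral law carried by $I$. We denote the law by $p^I$ and its expectation by $\E_I$.

\begin{theorem}
\label{thbasic}
If $\xi_1,\dots,\xi_k\in\R^d$ satisfy (ii), then basic sets exist, and for any numbers $f(\xi_i)$
\begin{equation}
\label{basicformula}
\min_{\ga\in\R^d}\max_i\,[f(\xi_i)-(\xi_i,\ga)]=\max_{I\ {\rm basic}}\E_If(\xi),
\end{equation}
the minimum being attained.
\end{theorem}

\begin{proof}
We first show that if, for some $c\in\R$, the system
\begin{equation}
\label{system}
f(\xi_i)-(\xi_i,\ga)-c\le0,\qquad i=1,\dots,k,
\end{equation}
has no solution $\ga$, then $\E_If(\xi)>c$ for some basic $I$. Take a minimal set $I$ of indices whose inequalities have no common solution. By this choice, the affine subspace
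\[
A=\{(f(\xi_i)-(\xi_i,\ga)-c)_{i\in I}:\ \ga\in\R^d\}\subset\R^I
\]
satisfies the assumptions of Proposition \ref{prophyper}. So it is a hyperplane $(q,x)=1$ with all $q_i>0$. Now $\sum_{i\in I}b_i\xi_i=0$ holds exactly when $(b,x)$ is constant on $A$, that is, when $b$ is a multiple of $q$. Hence $I$ is basic. Taking $\ga=0$ gives $\sum_{i\in I}q_i(f(\xi_i)-c)=1$, so $\E_If(\xi)>c$.

By (ii), system \eqref{system} has no solution for $f=1$, $c=0$. Hence basic sets exist. For arbitrary $f$, let $c$ be the right side of \eqref{basicformula}. No basic $I$ has $\E_If(\xi)>c$, so some $\ga$ solves \eqref{system}. No portfolio does better, since for every $\ga$ and every basic $I$
\[
\max_i\,[f(\xi_i)-(\xi_i,\ga)]\ge\E_I[f(\xi)-(\xi,\ga)]=\E_If(\xi).\qedhere
\]
\end{proof}

\begin{remark}
The columns of $M$ are the losses of portfolios that succeed in all states of $I$ but one. Their independence shows that the market restricted to $I$ is complete. Thus a capital that is too small for the whole market is already too small for a complete submarket.
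\end{remark}

\section{Basic sets and extreme risk-neutral laws}
\label{secextreme}

It remains to express \eqref{basicformula} in the terms of \cite{Ko}. We use the first assertion of Theorem \ref{thbasic} for subfamilies: {\it every set of indices satisfying (ii) contains a basic set.} Note also that the support of a risk-neutral law satisfies (ii), because $(\om,\xi)$ has mean zero.

\begin{theorem}
\label{thextreme}
Let $\xi_1,\dots,\xi_k\in\R^d$ satisfy (ii).

(a) The extreme risk-neutral laws are exactly the laws $p^I$ with $I$ basic. Hence \eqref{main} holds.

(b) If $I$ is basic and $|I|=m+1$, then its vectors span a subspace of dimension $m\le d$, and any $m$ of them are linearly independent. They are the vertices of a simplex containing the origin in its interior relative to this subspace.

(c) If (i) also holds, then $I$ is basic if and only if $|I|=d+1$ and $I$ satisfies (ii). Equivalently, $|I|=d+1$ and the origin is interior to the convex hull of $\{\xi_i\}_{i\in I}$.
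\end{theorem}

\begin{proof}
(a) The law $p^I$ is extreme because no other risk-neutral law is carried by $I$. Conversely, let $p$ be extreme and take a basic $I$ in its support. For small $\ep>0$, the vector $p'=(p-\ep p^I)/(1-\ep)$ is a risk-neutral law. Since $p=\ep p^I+(1-\ep)p'$, we get $p=p^I$.

(b) Up to a factor there is just one linear relation, so the rank is $m$. The relation involves every vector, so any $m$ of them are independent. Its coefficients have a non-zero sum, so the vectors are affinely independent. The barycentric coordinates of the origin are the positive numbers $p^I_i$.

(c) The vectors of a basic set are dependent, so (i) and (b) give $|I|=d+1$, with the origin interior to the convex hull. An interior origin implies (ii). Finally, a set of size $d+1$ satisfying (ii) contains a basic set, which has the same size and so coincides with it.
\end{proof}

This completes the proof of the main theorem. The optimal portfolio can be read off as well. If $I$ is basic and $|I|=d+1$, then by (b) exactly one affine function $c+(\xi,\ga_I)$ agrees with $f$ on $\{\xi_i\}_{i\in I}$. Averaging shows that $c=\E_If(\xi)$.

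\begin{corollary}
\label{corhedge}
A basic set $I$ of size $d+1$ attains the maximum in \eqref{basicformula} if and only if $f(\xi_r)-(\xi_r,\ga_I)\le\E_If(\xi)$ for all $r$. In this case $\ga_I$ is the only minimizer.
\end{corollary}

\begin{proof}
The inequalities bound the left side of \eqref{basicformula} by $\E_If(\xi)$, so they are sufficient. Conversely, let $I$ attain the maximum and let $\ga$ be any minimizer. The numbers $f(\xi_r)-(\xi_r,\ga)$ are at most $\E_If(\xi)$, which is also their mean under $p^I$. So they equal it on $I$, and $\ga=\ga_I$.
\end{proof}

\begin{remark}
Let $I=\{1,\dots,d+1\}$ be basic, and let $D_i$ be the determinant of its vectors with $\xi_i$ omitted. Then $\sum_i(-1)^{i-1}D_i\xi_i=0$, since each coordinate is a determinant with a repeated row. By (b) the $D_i$ are non-zero. This gives the closed form of \cite{Ko}:
\[
p^I_i=\frac{(-1)^{i-1}D_i}{\sum_j(-1)^{j-1}D_j}.
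\]
\end{remark}

\begin{remark}
Replacing $f$ by $-f$ gives the formula used for lower prices in \cite{Ko}: under (ii),
\[
\max_\ga\min_i\,[f(\xi_i)+(\xi_i,\ga)]=\min_{I\ {\rm basic}}\E_If(\xi).
\]
\end{remark}

\section{Payoffs depending on the portfolio}
\label{secnonl}

Transaction costs lead to payoffs $f(\xi_i,\ga)$. For this application we do use compactness, and we keep the descent step of \cite{Ko}. The determinant estimates and the contraction argument used there are not needed.

Assume (i) and (ii). Let $\ka_1>0$ be such that every non-empty set $S$ violating (ii) admits a unit vector $\om$ with $(\xi_i,\om)\ge\ka_1$ for $i\in S$. Let $\ka_2>0$ be the least distance from the origin to an affine hyperplane through $d$ of the $\xi_i$. Put $h_i(\ga)=f(\xi_i,\ga)-(\xi_i,\ga)$, and say that $\ga$ {\it equalizes} $I$ if the numbers $h_i(\ga)$, $i\in I$, coincide. For basic $I$ their common value is then $\E_If(\xi,\ga)$.

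\begin{theorem}
\label{thnonl}
Assume (i) and (ii), and let each $f(\xi_i,\cdot)$ be Lipschitz with a constant $\ka<\min(\ka_1,\ka_2)$. Then each basic set $I$ is equalized by a unique vector $\ga_I$, and
\[
\min_{\ga\in\R^d}\max_i h_i(\ga)=\max_{I\ {\rm basic}}\E_If(\xi,\ga_I),
\]
the minimum being attained.
\end{theorem}

\begin{proof}
Write $h_T=\max_{i\in T}h_i$. The simplex of a basic set $I$ contains the ball of radius $\ka_2$ about the origin. So for every $v$ some $i\in I$ has $(\xi_i,v)\le-\ka_2|v|$, and then for all $\ga$
\begin{equation}
\label{growth}
h_i(\ga+v)\ge h_i(\ga)+(\ka_2-\ka)|v|.
\end{equation}
Hence a vector equalizing $I$ must be the unique minimizer of $h_I$.

Let $T$ satisfy (ii). It contains a basic set, so by \eqref{growth} the continuous function $h_T$ tends to infinity with $|\ga|$ and has a minimizer $\ga_0$. The set $S=\{i\in T:h_i(\ga_0)=h_T(\ga_0)\}$ satisfies (ii). Otherwise a step $\ep\om$ would lower each $h_i$, $i\in S$, by at least $\ep(\ka_1-\ka)$, and so would lower $h_T$ for small $\ep>0$. Thus $S$ contains a basic set $I_0$, and $\ga_0$ equalizes it.

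If $T=I$ is basic, then $I_0=I$, which proves that $\ga_I$ exists. If $T=\{1,\dots,k\}$, we obtain $\min h_T=\E_{I_0}f(\xi,\ga_{I_0})$, while $h_T\ge h_I\ge\E_If(\xi,\ga_I)$ for every basic $I$.
\end{proof}

\section{Application to rainbow options}
\label{secoptions}

In the setting of Section \ref{secgame}, let $\zeta_1,\dots,\zeta_k$, $k=2^J$, be the vertices of $Q$. Basic sets now refer to the vectors $\xi_i=\zeta_i-\rho\1$. Thus the $p^I$ are the extreme laws on the vertices with mean $\rho\1$. They depend neither on the payoff nor on the current prices.

\begin{theorem}
\label{thoptions}
Let $0<d_j<\rho<u_j$ for all $j$, let $f$ be a convex function on $(0,\infty)^J$, and let $z\in(0,\infty)^J$. Then
\begin{equation}
\label{rainbow}
(\BC f)(z)=\max_{I\ {\rm basic}}\sum_{i\in I}p_i^If(\zeta_i\circ z),
\end{equation}
and the least capital that hedges $f$ over $n$ periods is $\rho^{-n}(\BC^nf)(z)$.

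If any $J$ of the vectors $\zeta_i-\rho\1$ are independent, the maximum is over the sets of $J+1$ vertices whose convex hull contains $\rho\1$ in its interior. Such a set attains the maximum if and only if the portfolio that makes the bracket in \eqref{bellman} constant on it gives no larger value at any other vertex.
\end{theorem}

\begin{proof}
The bracket in \eqref{bellman} is convex in $\zeta$, so its maximum is attained at a vertex. At $\zeta_i$ it equals $f(\zeta_i\circ z)-(\xi_i,\ga\circ z)$, and $\ga\circ z$ ranges over all of $\R^J$. Condition (ii) holds because $\rho\1\in Q$. So \eqref{rainbow} follows from Theorem \ref{thbasic}, and the last two assertions follow from Theorem \ref{thextreme}(c) and Corollary \ref{corhedge}.

By \eqref{rainbow}, $\BC f$ is again convex, and $\BC(af)=a\BC f$ for $a>0$. The one-period criterion of Section \ref{secgame} can therefore be applied $n$ times, backwards from maturity, which gives the stated capital.
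\end{proof}

\end{document}
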